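# Symmetry Breaking for Semilinear Parabolic Optimal Control Problems with Spatially Constant Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic tracking problem with distributed control is studied for a semilinear heat equation with Neumann boundary condition. None of the data depends on the space variable, and the question is whether the same holds for the optimal controls. Under two finite control bounds, it is proved that this is true for all time-dependent targets if and only if the nonlinearity is affine on the range of the states. Otherwise, for sufficiently small domains of a given shape, the critical amplitude of the target is of exact order $\mu_1+\kappa\mu_1^3$. Here $\mu_1$ is the first positive Neumann eigenvalue and $\kappa\ge0$ is the Tikhonov parameter. Without control bounds and for $\kappa>0$, all global minimizers are spatially constant if the derivative of the nonlinearity is at least $-\mu_1/2$, and this constant is optimal. Finally, an example of Casas and Tröltzsch is shown to have arbitrarily many space-dependent local minimizers on suitable domains in two and three dimensions.

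**Keywords** Semilinear parabolic equations · Optimal control · Control constraints · Symmetry breaking · Non-uniqueness

**Mathematics Subject Classification** 35K58 · 35B36 · 49J20 · 49K20

## 1 Introduction

Let $\langle g\rangle=|\Omega|^{-1}\int_\Omega g\,dx$ denote the mean value over a bounded domain $\Omega$. This paper is about the problem

$$
(P)\quad \min_{u\in\mathcal U_{ad}}J(u):=\frac12\int_0^T\langle (y_u-y_Q)^2\rangle\,dt+\frac\gamma2\langle (y_u(T)-y_\Omega)^2\rangle+\frac\kappa2\int_0^T\langle u^2\rangle\,dt ,
$$

in which the state $y_u$ solves

$$
\begin{cases}\partial_ty-\Delta y+f(y)=u&\text{in }Q=\Omega\times(0,T),\\ \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}
$$

and $\mathcal U_{ad}=\{u\in L^\infty(Q):\alpha\le u\le\beta\text{ a.e.}\}$. We call a function *homogeneous* if it is independent of $x$. All data are assumed to be homogeneous: $y_0$ and $y_\Omega$ are numbers and $y_Q=y_Q(t)$. For homogeneous controls, (1.1) is an ordinary differential equation. Does the corresponding ODE control problem already solve (P), or can it pay to create a spatial pattern although the target contains none?

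The question comes from the work of Casas and Tröltzsch [3]. They find two local minimizers of a problem of this form by computing only with homogeneous controls, and they leave open whether their example has local minimizers depending on $x$. We ask when the reduction to an ODE is valid in general. The answer depends decisively on the control bounds.

Section 3 treats finite bounds. By Theorem 3.1 and Corollary 3.1, the reduction is valid for all targets $y_Q$ only in the trivial case where $f$ is affine on the range of the states. In every other case there is a target for which the best homogeneous control is not even locally optimal for (P). This holds on every domain and for all $T>0$ and $\kappa,\gamma\ge0$. On rectangular domains, it yields an open set of homogeneous targets with at least two global minimizers.

In Sect. 4 we determine how large such a target must be. For sufficiently small domains of a given shape, the critical value of $\|y_Q\|_{L^\infty(0,T)}$ lies between two constant multiples of $\mu_1+\kappa\mu_1^3$, uniformly in $\kappa\ge0$. Below the lower bound, all solutions of the optimality system are homogeneous. No bang-bang or second order assumption is needed for $\kappa=0$.

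Section 5 is devoted to the unconstrained problem with $\kappa>0$. There the reduction is valid for all targets if $f'\ge-\mu_1/2$, and the constant cannot be improved. Thus, for $f(y)=y^3$ or $f(y)=e^y$, the patterns of Sect. 3 are caused by the constant bounds $\alpha$ and $\beta$. In Sect. 6 we answer the question of [3] affirmatively for suitable domains in dimensions two and three.

The closest earlier work that we know comes from mathematical economics. Brock and Xepapadeas [2] showed by linearization that diffusion can destabilize a flat optimal steady state of an infinite horizon problem. Grass and Uecker [7] computed patterned steady states of such a problem numerically. Nonuniform optimal paths are also known for the Allen–Cahn action functional in the sharp interface limit [8]. The mechanism of Sect. 3 is different: it rests on active constraints, and it works for monotone $f$ and arbitrarily large $\mu_1$. We are not aware of an earlier characterization of the nonlinearities for which the reduction holds, or of a determination of the critical size of the target.

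Non-uniqueness for specially chosen targets was proved by Pighin [13] and by Christof and Hafemeyer [4]. In [13] it is noted that a nonsymmetric optimal control would imply non-uniqueness, but the proof there does not decide whether one exists.

Several of our tools have known sources. Verifying global optimality through an exact expansion of $J$ follows Ahmad Ali, Deckelnick and Hinze [1]. Highly oscillating directions in second variations were used in [11, 12] for the optimization of initial data. That a large $\mu_1$ suppresses patterns in uncontrolled systems goes back to Conway, Hoff and Smoller [5], and the duality argument of Sect. 4 is of the type used by Lasry and Lions [9]. The domains of Sect. 6 are modeled on those of Matano [10].

## 2 Assumptions and Preliminary Results

The following hypotheses are in force throughout.

(A1) $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded connected Lipschitz domain, and $0<T<\infty$.

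(A2) $f\in C^2(\mathbb R)$, and $f'$ is bounded from below.

(A3) $y_0,y_\Omega\in\mathbb R$, $y_Q\in L^\infty(0,T)$, and $\gamma\ge0$.

(A4) Either $-\infty<\alpha<\beta<\infty$ and $\kappa\ge0$, or $(\alpha,\beta)=(-\infty,\infty)$ and $\kappa>0$.

We write $\|g\|=\langle |g|^2\rangle^{1/2}$ and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. The set of homogeneous admissible controls is denoted by $\mathcal U_0$. The next theorem collects known facts; see [3, Sect. 2].

**Theorem 2.1** *The map $u\mapsto y_u$ is well defined and of class $C^2$ from $L^3(Q)$ to $W(0,T)\cap L^\infty(Q)$. Problem (P) has a global minimizer. Every local minimizer $u$ is stationary. This means that the solution $\varphi\in W(0,T)\cap L^\infty(Q)$ of*

$$
-\partial_t\varphi-\Delta\varphi+f'(y_u)\varphi=y_u-y_Q,\qquad \partial_\nu\varphi=0,\qquad \varphi(T)=\gamma(y_u(T)-y_\Omega)\tag{2.1}
$$

*satisfies, almost everywhere in $Q$,*

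$$
(\varphi+\kappa u)(s-u)\ge0\quad\text{for all real }s\in[\alpha,\beta].\tag{2.2}
$$

Let $0=\mu_0<\mu_1\le\mu_2\le\dots$ be the Neumann eigenvalues of $-\Delta$. For $t>0$, the Neumann heat semigroup $e^{t\Delta}$ maps $L^2(\Omega)$ continuously into $L^\infty(\Omega)$; see [6, Sect. 2.4]. Hence the eigenfunctions are bounded. Moreover, with $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$, there is a smallest finite constant $K_\Omega$ such that

$$
\operatorname{osc}(e^{t\Delta}g)\le K_\Omega e^{-\mu_1t}\operatorname{osc}g\qquad\forall g\in L^\infty(\Omega),\ t\ge0.\tag{2.3}
$$

For $t\le1$ this follows from the maximum principle. For $t\geq1$ it follows from the $L^2$ decay of $e^{(t-1)\Delta}(g-\langle g\rangle)$. Dilations of $\Omega$ do not change $K_\Omega$.

If the bounds are finite, let $y_\alpha,y_\beta$ be the states of the constant controls $\alpha,\beta$, and put

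$$
I=y_\alpha([0,T])\cup y_\beta([0,T]),\qquad L_1=\max_I|f'|,\qquad L_2=\max_I|f''| .
$$

Both ranges contain $y_0$, so $I$ is a compact interval. By the comparison principle, all admissible states take their values in $I$. We abbreviate $\mathcal D=(f,T,y_0,y_\Omega,\gamma,\alpha,\beta)$. Notice that $\mathcal D$ does not contain $\Omega$, $\kappa$, or $y_Q$.

**Lemma 2.1** *Let $\bar u\in\mathcal U_0$ have the state $\bar y$ and the adjoint state $\bar\varphi$. For $u\in\mathcal U_{ad}$, set $v=u-\bar u$, $d=y_u-\bar y$, and $r=f(y_u)-f(\bar y)-f'(\bar y)d$. Then*

$$
J(u)-J(\bar u)=\int_0^T\Big\langle(\bar\varphi+\kappa\bar u)v+\frac\kappa2v^2+\frac12d^2-\bar\varphi r\Big\rangle dt+\frac\gamma2\|d(T)\|^2.\tag{2.4}
$$

**Proof** We have $\partial_td-\Delta d+f'(\bar y)d=v-r$ and $d(0)=0$. Testing with $\bar\varphi$ gives

$$
\int_0^T\langle(\bar y-y_Q)d\rangle dt+\gamma\langle(\bar y(T)-y_\Omega)d(T)\rangle=\int_0^T\langle\bar\varphi(v-r)\rangle dt .
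$$

It remains to expand the squares in $J(u)$. $\square$

**Lemma 2.2** *If $u$ is a global minimizer and $\langle f(y_u(t))\rangle=f(\langle y_u(t)\rangle)$ for almost all $t$, then $u$ is homogeneous.*

**Proof** Averaging (1.1), we see that $\langle y_u\rangle$ is the state of $\langle u\rangle\in\mathcal U_0$. Therefore

$$
0\ge J(u)-J(\langle u\rangle)\ge\frac12\int_0^T\|y_u-\langle y_u\rangle\|^2dt .
$$

So $y_u$ is homogeneous, and by (1.1) so is $u$. $\square$

## 3 Symmetry Breaking. Case of Finite Bounds

**Theorem 3.1** *Let $\alpha,\beta$ be finite, and assume that $f$ is not affine on $I$. There are constants $\mu_*,C_*>0$, depending only on $\mathcal D$, with the following property. For every $\Omega$, every $\kappa\ge0$, and every Neumann eigenvalue $\mu\ge\mu_*$ of $\Omega$, there exist $\bar u\in\mathcal U_0$ and a target with*

$$
\|y_Q\|_{L^\infty(0,T)}\le C_*(\mu+\kappa\mu^3)\tag{3.1}
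$$

*such that $\bar u$ is stationary for (P) and*

$$
J(u)\ge J(\bar u)+\frac12\int_0^T(y_u-y_{\bar u})^2dt\qquad\forall u\in\mathcal U_0,\tag{3.2}
$$

*but $\bar u$ is not an $L^\infty(Q)$-local minimizer of (P). In particular, no global minimizer of (P) is homogeneous.*

The idea is to prescribe the adjoint state. The control will be free on a time interval of length $1/\mu$ and pressed against its bounds at almost all other times. A perturbation created on the free interval first meets a short phase in which the term $-\bar\varphi r$ in (2.4) is a gain, and then a long phase in which it is a loss. A homogeneous perturbation survives and pays the loss. An oscillating one collects the gain and is then removed by diffusion.

### 3.1 Construction of the Target

Since $f''$ does not vanish identically on $I$, there are $\omega\in\{\alpha,\beta\}$ and $t_0\in(0,T)$ such that $f''(y^*)\ne0$ at $y^*=y_\omega(t_0)$. Changing the signs of states, controls and targets, and replacing $f(s)$ by $-f(-s)$, reverses the sign of this number. We may therefore assume $f''(y^*)>0$. Put $\varsigma=1$ if $\omega=\alpha$ and $\varsigma=-1$ if $\omega=\beta$, and set

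$$
u_c=\tfrac{\alpha+\beta}2,\quad h=\tfrac{\beta-\alpha}2,\quad\delta=\tfrac1\mu,\quad t_1=t_0+\delta,\quad F=(t_0,t_1),
$$

$$
H=M(1+\kappa\mu^2),\qquad\rho(t)=He^{k(T-t)} .
$$

The numbers $k\ge1$ and $M\ge1+2\gamma\max_{s\in I}|s-y_\Omega|$ will be fixed in terms of $\mathcal D$. We always take $\mu\ge1$ so large that $\delta<t_0$, $t_0+5\delta<T$, and $\mu^2\ge2|u_c|+4h$. Then

$$
\kappa\le\delta^2H,\qquad\kappa h\le\frac H4,\qquad\kappa|u_c|+\gamma\max_{s\in I}|s-y_\Omega|\le\frac H2.\tag{3.3}
$$

For $p\in[-\frac12,\frac12]$, let $\chi$ be the continuous piecewise linear function with the following nodes and values.

| $t$ | $0$ | $t_0-\delta$ | $t_0$ | $t_0+\delta$ | $t_0+2\delta$ | $t_0+4\delta$ | $T-\delta$ | $T$ |
|---|---|---|---|---|---|---|---|---|
| $\chi$ | $\varsigma$ | $\varsigma$ | $0$ | $0$ | $1$ | $-1$ | $-1$ | $p$ |

We define $\psi=\rho\chi$, $\bar\varphi=\psi-\kappa u_c$, and

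$$
\bar u=\operatorname{Proj}_{[\alpha,\beta]}(u_c-\psi/\kappa)\ \text{ if }\kappa>0,\qquad\bar u=u_c-h\operatorname{sign}\psi\ \text{ if }\kappa=0,
$$

where $\operatorname{sign}0=0$. In both cases, $\sigma=\bar\varphi+\kappa\bar u$ satisfies

$$
|\sigma|=(|\psi|-\kappa h)^+,\qquad\sigma(s-\bar u)=|\sigma||s-\bar u|\quad\forall s\in[\alpha,\beta].\tag{3.4}
$$

On $F$ we have $\bar u=u_c$ and $\sigma=0$.

Let $\bar y=y_{\bar u}$. The map $p\mapsto\bar u$ is continuous into $L^1(0,T)$, hence $\bar y(T)$ is continuous in $p$. Since $\bar\varphi(T)=Hp-\kappa u_c$, the last inequality of (3.3) and the intermediate value theorem give a $p$ with $\bar\varphi(T)=\gamma(\bar y(T)-y_\Omega)$. We fix this $p$ and set

$$
y_Q=\bar y+\bar\varphi'-f'(\bar y)\bar\varphi.\tag{3.5}
$$

Then $\bar\varphi$ is the adjoint state of $\bar u$, and $\bar u$ is stationary by (3.4).

In the rest of this section, $c,C,c_i,C_i$ denote positive constants that depend only on $\mathcal D$. In particular, they are independent of $k$, $M$, $\mu$, and $\kappa$. By (3.3), $\bar u=\omega$ on $(0,t_0-\delta)$. As the homogeneous states are uniformly Lipschitz continuous, it follows that

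$$
|\bar y(t)-y^*|\le C(t-t_0+\delta)\qquad\forall t\in[t_0,T].\tag{3.6}
$$

### 3.2 Homogeneous and Oscillating Competitors

**Lemma 3.1** *There are $k\ge1$ and $\delta_1>0$, depending only on $\mathcal D$, such that (3.2) holds for all $\delta\le\delta_1$, all $\kappa\ge0$, and all $M$ as above.*

**Proof** Take $u\in\mathcal U_0$ and let $v,d,r$ be as in Lemma 2.1. With $F^c=(0,T)\setminus F$, we put

$$
\xi=d(t_1),\quad e(t)=\int_{(0,t)\cap F^c}|v|\,ds,\quad E=\int_{F^c}\Big(|\sigma||v|+\frac\kappa2v^2\Big)dt,\quad E_0=\frac\kappa2\int_Fv^2dt .
$$

By (2.4) and (3.4), it suffices to prove

$$
E+E_0-\int_0^T\bar\varphi r\,dt\ge0.\tag{3.7}
$$

*Step 1: pointwise bounds for $r$.* We have $d'+ad=v$ and $d(0)=0$ with a coefficient $|a|\le L_1$. Moreover, $|r|\le L_2d^2/2$. For $t\ge t_1$, the function $d(t)$ differs from $\xi\exp(-\int_{t_1}^ta)$ by at most $Ce(t)$. Consequently,

$$
|r|\le Ce^2\text{ on }(0,t_0),\quad|r|\le C\Big(e^2+\delta\int_Fv^2dt\Big)\text{ on }F,\quad|r|\le C(\xi^2+e^2)\text{ on }(t_1,T),\tag{3.8}
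$$

and $d^2\ge c\xi^2-Ce^2$ on $(t_1,T)$.

We also have $|d|\le C(\delta+e)$. In view of (3.6), there is $\theta\in(0,(T-t_0)/2)$, depending only on $\mathcal D$, with the following property. If $4\delta\le\theta$, $t\in[t_1,t_0+\theta]$, and $e(t)\le\theta$, then $f''\ge f''(y^*)/2$ between $\bar y(t)$ and $y_u(t)$. In that case $r(t)\ge f''(y^*)d(t)^2/4$. Hence, for $4\delta\le\theta$,

$$
r\ge c_1\xi^2-Ce^2\quad\text{on }[t_1,t_0+\theta].\tag{3.9}
$$

At points where $e(t)>\theta$, this inequality holds after enlarging $C$, because $r$ and $\xi$ are bounded in terms of $\mathcal D$.

*Step 2: the gain and the loss.* We have $-\bar\varphi r=-\psi r+\kappa u_cr$. Here $|\psi|\le\rho$, $\psi=0$ on $F$, and $\psi=-\rho$ on $(t_0+4\delta,t_0+\theta)$. On the last interval we estimate $-\psi r$ by (3.9). All other terms are estimated by (3.8) and $\kappa\le\delta^2\rho$. This gives

$$
-\int_0^T\bar\varphi r\,dt\ge\rho(t_0)\xi^2\Big[\frac{c_1}k\big(e^{-4k\delta}-e^{-k\theta}\big)-C_1\Big(\delta+\frac{e^{-k\theta}}k\Big)\Big]-C_2\int_0^T\rho e^2dt-C_2\delta^2E_0.\tag{3.10}
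$$

*Step 3: the cost of leaving $\bar u$ outside $F$.* Split $F^c$ into $A=\{|\chi|\ge1/2\}$ and $B=F^c\setminus A$, and write $e=e_A+e_B$ accordingly. On $A$ we have $|\sigma|\ge\rho/4$ by (3.3) and (3.4). Since $e_A\le2hT$ and $\int_s^T\rho\,dt\le\rho(s)/k$, Fubini's theorem yields

$$
\int_0^T\rho e_A^2dt\le\frac{2hT}k\int_A\rho|v|\,dt\le\frac{8hT}kE .
$$

The set $B$ is contained in the four pieces on which $\chi$ is not constant. Their slopes show that $|\{t\in B:|\chi(t)|<s\}|\le8\delta s$ for all $s>0$. As $\rho\ge H$, we deduce for every $\lambda>0$ that

$$
|\{t\in B:|\sigma(t)|<\lambda\}|\le8\delta(\lambda+\kappa h)/H .
$$

From $|v|\le2h$ and Young's inequality we obtain

$$
\lambda|v|\le|\sigma||v|+\frac\kappa2v^2+\min\Big\{2h\lambda,\frac{\lambda^2}{2\kappa}\Big\}\mathbf 1_{\{|\sigma|<\lambda\}},
$$

where the minimum is $2h\lambda$ if $\kappa=0$. Integration over $B$ gives $\lambda e_B(T)\le E+20h\delta\lambda^2/H$. Optimizing in $\lambda$, we find $e_B(T)^2\le80h\delta E/H$. Altogether,

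$$
\int_0^T\rho e^2dt\le C_3\Big(\frac1k+\delta e^{kT}\Big)E.\tag{3.11}
$$

*Step 4: choice of the parameters.* Fix $k$ such that $(c_1+C_1)e^{-k\theta}\le c_1/2$ and $C_2C_3/k\le1/2$. Then take $\delta_1\le\theta/4$ so small that, for $\delta\le\delta_1$, the bracket in (3.10) is nonnegative, $C_2C_3\delta e^{kT}\le1/2$, and $C_2\delta^2\le1$. Now (3.10) and (3.11) imply (3.7). $\square$

**Lemma 3.2** *Let $k$ be given by Lemma 3.1. There are $M$ and $\delta_2>0$, depending only on $\mathcal D$, such that the following holds for all $\kappa\ge0$. If $\mu\ge1/\delta_2$ is a Neumann eigenvalue with eigenfunction $w$, $\|w\|=1$, then $u_\varepsilon=\bar u+\varepsilon\mathbf 1_F(t)w(x)$ is admissible and satisfies $J(u_\varepsilon)<J(\bar u)$ for all small $\varepsilon\ne0$.*

**Proof** The control is admissible because $w$ is bounded and $\bar u=u_c$ on $F$. By Theorem 2.1, $y_{u_\varepsilon}=\bar y+\varepsilon z(t)w(x)+O(\varepsilon^2)$ in $W(0,T)\cap L^\infty(Q)$, where

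$$
z'+(\mu+f'(\bar y))z=\mathbf 1_F,\qquad z(0)=0 .
$$

Since $\sigma=0$ on $F$, (2.4) gives $J(u_\varepsilon)-J(\bar u)=\frac12q\varepsilon^2+o(\varepsilon^2)$ with

$$
q=\kappa\delta+\int_{t_0}^T\big(1+\kappa u_cf''(\bar y)-\psi f''(\bar y)\big)z^2dt+\gamma z(T)^2 .
$$

Write $t=t_0+\delta s$ and $z(t)=\delta\zeta_\delta(s)$ for $0\le s\le S=\mu(T-t_0)$. Then

$$
\zeta_\delta'+(1+\delta f'(\bar y))\zeta_\delta=\mathbf 1_{(0,1)},\qquad\zeta_\delta(0)=0 .
$$

If $\delta L_1\le1/2$, we have $0\le\zeta_\delta(s)\le e^{(1-s)/2}$, and in particular $\mu\zeta_\delta(S)^2\le C$. Therefore

$$
\frac q{\delta^3}\le C_4(1+\kappa\mu^2)-\rho(t_0)q_\delta,\qquad q_\delta=\int_0^Se^{-k\delta s}\big(\chi f''(\bar y)\big)(t_0+\delta s)\,\zeta_\delta(s)^2ds .
$$

For $0\le s\le S-1$, the definition of $\chi$ reads

$$
\chi(t_0+\delta s)=(s-1)^+-2(s-2)^++(s-4)^+ .
$$

As $\delta\to0$, we have $\zeta_\delta(s)\to(1-e^{-1})e^{1-s}$ for $s\ge1$, and $\bar y(t_0+\delta s)\to y^*$ by (3.6). These limits are uniform with respect to $\kappa$, $M$, and bounded $s$. The integrand is dominated by $L_2e^{1-s}$. Thus, uniformly in $\kappa$ and $M$,

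$$
q_\delta\to q_0=\tfrac14f''(y^*)(1-e^{-1})^2(1-2e^{-2}+e^{-6})>0 .
$$

Choose $M>2C_4/q_0$, subject to the lower bound of Sect. 3.1, and choose $\delta_2$ such that $q_\delta\ge q_0/2$ for $\delta\le\delta_2$. Since $\rho(t_0)\ge M(1+\kappa\mu^2)$, we get $q<0$. $\square$

**Proof of Theorem 3.1** Take $k$ and $M$ from the two lemmas. Let $\mu_*\ge\max\{1/\delta_1,1/\delta_2\}$ satisfy the requirements of Sect. 3.1. We have $\bar\varphi'=\rho(\chi'-k\chi)$ and $|\chi'|\le3\mu/2$, so (3.5) implies (3.1). The other assertions follow from Lemmas 3.1 and 3.2. $\square$

### 3.3 Consequences

**Corollary 3.1** *Let $\alpha,\beta$ be finite, and fix $\Omega$, $\kappa\ge0$, and $\mathcal D$. The following statements are equivalent.*

1. *For every $y_Q\in L^\infty(0,T)$, all global minimizers of (P) are homogeneous.*
2. *For every $y_Q\in L^\infty(0,T)$, some global minimizer of (P) is homogeneous.*
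3. *$f$ is affine on $I$.*

*If they fail, the targets without a homogeneous global minimizer form a nonempty open subset of $L^\infty(0,T)$ that contains smooth functions.*

**Proof** By Lemma 2.2, statement 3 implies 1, and 1 implies 2 because (P) is solvable. Since $\mu_j\to\infty$, Theorem 3.1 shows that 2 implies 3. The minimum of $J$ over $\mathcal U_0$ is attained, by weak compactness. The states being uniformly bounded, $\min_{\mathcal U_0}J-\min_{\mathcal U_{ad}}J$ is Lipschitz continuous in $y_Q$ for the norm of $L^1(0,T)$. This proves the last claim. $\square$

**Corollary 3.2** *Let $\Omega=\prod_{i=1}^n(0,\ell_i)$, let $\alpha,\beta$ be finite, and assume that $f$ is not affine on $I$. For every target in the open set of Corollary 3.1, (P) has at least two global minimizers.*

**Proof** A global minimizer $u$ depends on some coordinate, say $x_1$. Extend $u$ and $y_u$ to even, $2\ell_1$-periodic functions of $x_1$. The extensions solve the state equation. The periods of $u$ form a proper closed subgroup of $\mathbb R$, so the least positive period is $2\ell$ with $\ell=\ell_1/j$ for some $j\in\mathbb N$. By uniqueness for the periodic problem, $y_u$ has the period $2\ell$ as well.

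Both functions are therefore even about every multiple of $\ell$. Their translates by $\ell$ are even about $0$ and $\ell_1$. Hence they form a control and its state for (1.1), with the same value of $J$. This control differs from $u$ because $\ell$ is not a period. $\square$

## 4 The Critical Size of the Target

We now show that the order in (3.1) is optimal. In this section, constants depend only on $\mathcal D$ and $K_\Omega$.

**Theorem 4.1** *Let $\alpha,\beta$ be finite. There are $\mu^*,c_*>0$, depending only on $\mathcal D$ and $K_\Omega$, such that the following holds for every $\kappa\ge0$. If*

$$
\mu_1\ge\mu^*\quad\text{and}\quad\|y_Q\|_{L^\infty(0,T)}\le c_*(\mu_1+\kappa\mu_1^3),
$$

*then every stationary control of (P) is homogeneous.*

The adjoint state need not be small under these assumptions. The next lemma shows, however, that it is large only at times when the constraints force the control to be homogeneous. We write $\mu=\mu_1$ and $R=\|y_Q\|_{L^\infty(0,T)}$.

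**Lemma 4.1** *There are constants $\mu',C_5>0$ with the following property. Let $\mu\ge\mu'$, let $u$ be stationary with adjoint state $\varphi$, and put $P(t)=\|\varphi(t)\|_{L^\infty(\Omega)}$. Then there is an open set $O\subset(0,T)$ such that $u(\cdot,t)$ is constant for almost all $t\in O$, and*

$$
P(s)\le\Lambda e^{\mu(s-t)/2}\quad\forall t\in(0,T)\setminus O,\ s\in[t,T],\qquad\text{where }\Lambda=C_5\Big(\kappa+\frac{1+R}\mu\Big).\tag{4.1}
$$

**Proof** Let $y=y_u$, $m(t)=\langle\varphi(t)\rangle$, and $N(t)=\sup_{t\le s\le T}e^{-\mu(s-t)/2}P(s)<\infty$. Duhamel's formula for (1.1) and (2.3) give $\operatorname{osc}y(T)\le C/\mu$. Since $y_Q$ is homogeneous, the oscillation of $(y-y_Q-f'(y)\varphi)(s)$ is at most $C(1+P(s))$. Duhamel's formula for (2.1) then yields

$$
\operatorname{osc}\varphi(t)\le\frac C\mu+C\int_t^Te^{-\mu(s-t)}(1+P(s))\,ds\le\frac C\mu(1+N(t)).\tag{4.2}
$$

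Averaging (2.1), we get $|m'|\le C(1+R+P)$. For $s\ge t$, we combine this with $P(s)\le|m(s)|+\operatorname{osc}\varphi(s)$, (4.2), and $N(s)\le e^{\mu(s-t)/2}N(t)$ to obtain

$$
P(s)\le|m(t)|+C(1+R)(s-t)+\frac C\mu\big(1+e^{\mu(s-t)/2}N(t)\big).
$$

Multiply by $e^{-\mu(s-t)/2}$ and take the supremum over $s$. For large $\mu$, the term containing $N(t)$ can be absorbed. Together with (4.2), this gives

$$
N(t)\le2|m(t)|+C\frac{1+R}\mu,\qquad\operatorname{osc}\varphi(t)\le\frac12|m(t)|+C_6\frac{1+R}\mu.\tag{4.3}
$$

Define $O=\{t\in(0,T):|m(t)|>2\kappa\max\{|\alpha|,|\beta|\}+2C_6(1+R)/\mu\}$. The first inequality of (4.3) proves (4.1). For $t\in O$, the second one shows that $\operatorname{sign}(m(t))\,\varphi(\cdot,t)>\kappa\max\{|\alpha|,|\beta|\}$. Hence $\varphi+\kappa u$ has a strict sign on $\Omega\times\{t\}$, and (2.2) forces $u(\cdot,t)\equiv\alpha$ or $u(\cdot,t)\equiv\beta$. $\square$

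**Proof of Theorem 4.1** Let $u$ be stationary, with state $y$ and adjoint state $\varphi$. We compare the optimality system at two points of $\Omega$. For $(x,\tilde x)\in\Omega\times\Omega$, write $\tilde y=y(\tilde x,t)$, and likewise $\tilde\varphi$ and $\tilde u$. Put $D=y-\tilde y$, $\Phi=\varphi-\tilde\varphi$, and $U=u-\tilde u$. With the Neumann Laplacian of $\Omega\times\Omega$, we have in the weak sense

$$
\begin{aligned}\partial_tD-\Delta D+aD&=U,&D(0)&=0,\\-\partial_t\Phi-\Delta\Phi+a\Phi&=(1-b)D,&\Phi(T)&=\gamma D(T).\end{aligned}
$$

Here $a=\int_0^1f'(\tilde y+sD)\,ds$ and $bD=(f'(y)-a)\varphi+(a-f'(\tilde y))\tilde\varphi$, with $b=0$ where $D=0$. Thus $|a|\le L_1$ and $|b|\le L_2P(t)$. Adding (2.2) at $x$ with $s=\tilde u$ and at $\tilde x$ with $s=u$, we get $\Phi U\le-\kappa U^2$.

Let $\|\cdot\|$ now be the normalized $L^2$ norm on $\Omega\times\Omega$, and set $g(t)=\|D(t)\|^2$. Testing the first equation with $\Phi$ and the second with $D$ gives

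$$
\int_0^Tg\,dt+\kappa\int_0^T\|U\|^2dt\le L_2\int_0^TPg\,dt.\tag{4.4}
$$

Poincaré's inequality on $\Omega$ implies $\|\nabla D\|^2\ge\mu\|D\|^2$. For $\mu\ge2L_1$, the energy identity for $D$ therefore yields

$$
g'+\mu g\le2\|U\|\sqrt g.\tag{4.5}
$$

Integrating and using the Cauchy–Schwarz inequality, we find $\int_0^T\|U\|^2dt\ge\frac{\mu^2}4\int_0^Tg\,dt$.

We claim that $\int_0^TPg\,dt\le2\Lambda\int_0^Tg\,dt$. Outside $O$ we have $P\le\Lambda$. On a component $(t',t'')$ of $O$ we have $U=0$, hence $g'\le-\mu g$ by (4.5). If $t'=0$, then $g$ vanishes on this component. Otherwise $t'\in(0,T)\setminus O$, and (4.1) gives $P\le\Lambda\eta$ on the component, with $\eta(s)=e^{\mu(s-t')/2}$. Moreover,

$$
\big((\eta-1)g\big)'\le\frac\mu2(2-\eta)g .
$$

The function $(\eta-1)g$ is nonnegative and vanishes at $t'$. Hence $\int_{t'}^{t''}\eta g\,dt\le2\int_{t'}^{t''}g\,dt$, and the claim follows.

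With $C_7=2L_2C_5+1$, inequality (4.4) now becomes

$$
\Big(1+\frac{\kappa\mu^2}4\Big)\int_0^Tg\,dt\le C_7\Big(\kappa+\frac{1+R}\mu\Big)\int_0^Tg\,dt .
$$

Take $\mu^*=\max\{\mu',2L_1,4C_7\}$ and $c_*=1/(16C_7)$. Then the factor on the right is at most $\frac5{16}+\frac18\kappa\mu^2$. It follows that $D=0$, and hence $U=0$. $\square$

Let $R_*(\Omega,\kappa)$ be the supremum of all $R\ge0$ such that every global minimizer of (P) is homogeneous whenever $\|y_Q\|_{L^\infty(0,T)}\le R$. Applying Theorem 3.1 with $\mu=\mu_1$, together with Theorem 4.1, we arrive at the following result.

**Corollary 4.1** *Let $\alpha,\beta$ be finite, assume that $f$ is not affine on $I$, and let $\mu_1\ge\max\{\mu_*,\mu^*\}$. Then*

$$
c_*(\mu_1+\kappa\mu_1^3)\le R_*(\Omega,\kappa)\le C_*(\mu_1+\kappa\mu_1^3)\qquad\forall\kappa\ge0 .
$$

*In particular, for a fixed domain $\Omega_0$ and small $\varepsilon>0$, the number $R_*(\varepsilon\Omega_0,\kappa)$ lies between two positive multiples of $\varepsilon^{-2}+\kappa\varepsilon^{-6}$, with factors independent of $\varepsilon$ and $\kappa$.*

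## 5 A Sharp Condition. Case Without Bounds

Without constraints, a one-sided bound on $f'$ excludes patterns for targets of any size.

**Theorem 5.1** *Let $(\alpha,\beta)=(-\infty,\infty)$.*

1. *If $f'\ge-\mu_1/2$ on $\mathbb R$, then every global minimizer of (P) is homogeneous, for all $\kappa>0$ and all $T,\gamma,y_0,y_Q,y_\Omega$.*
2. *For every $\Omega$ and every $m>\mu_1/2$, there are a smooth $f$ with $f'\ge-m$, numbers $T,\gamma,\kappa>0$, and constants $y_0,y_Q,y_\Omega$ such that no global minimizer of (P) is homogeneous.*

**Proof** For $Y\in H^1(0,T)$ with $Y(0)=y_0$, put

$$
j(Y)=\frac12\int_0^T\big[(Y-y_Q)^2+\kappa(Y'+f(Y))^2\big]dt+\frac\gamma2(Y(T)-y_\Omega)^2 .
$$

The Lipschitz functions among these $Y$ are dense, and they are exactly the states of $\mathcal U_0$. Hence $j_*:=\inf j=\inf_{\mathcal U_0}J$.

Let $u\in L^\infty(Q)$ and $y=y_u$. By maximal $L^2$ regularity, $\partial_ty,\Delta y\in L^2(Q)$ and $y\in C([0,T];H^1(\Omega))$. As is customary for action functionals, cf. [8], we expand the square of $u=(\partial_ty+f(y))-\Delta y$ and integrate by parts. The result is

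$$
J(u)=\big\langle j(y(x,\cdot))\big\rangle+\frac\kappa2\|\nabla y(T)\|^2+\frac\kappa2\int_0^T\Big(\|\Delta y\|^2+2\langle f'(y)|\nabla y|^2\rangle\Big)dt.\tag{5.1}
$$

*Proof of 1.* The function $g(s)=f(s)+\mu_1s/2$ is nondecreasing. Since $\|\Delta y\|^2\ge\mu_1\|\nabla y\|^2$, a global minimizer $u$ satisfies

$$
j_*\ge J(u)\ge j_*+\kappa\int_0^T\langle g'(y)|\nabla y|^2\rangle dt .
$$

So $\nabla g(y)=0$, and $g(y(\cdot,t))$ is constant on $\Omega$ for almost all $t$. By continuity and monotonicity, $g$ is then constant between the essential infimum and supremum of $y(\cdot,t)$. This gives $\langle f(y(t))\rangle=f(\langle y(t)\rangle)$, and Lemma 2.2 applies.

*Proof of 2.* Choose $b\in(\mu_1/2,m)$, and then $c\in(0,b)$ so small that $b+c\le m$ and $2bc<\mu_1(2b-\mu_1)$. Set $a=(1+(b-c)^2)/c$ and

$$
f(s)=a-bs-c(1-\cos s),\quad\kappa=1,\quad\gamma=m,\quad y_0=0,\quad y_Q=-ab,\quad y_\Omega=a/m .
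$$

Then $f'\ge-m$, and $j(Y)=\int_0^T[\frac12Y'^2+V(Y)]\,dt+\Theta(Y(T))$, where

$$
V(s)=\frac12(s+ab)^2+\frac12f(s)^2,\qquad\Theta(s)=\int_0^sf(\tau)\,d\tau+\frac m2(s-y_\Omega)^2 .
$$

The function $\Theta$ is convex with $\Theta'(0)=0$. From $0\le1-\cos s\le\min\{|s|,s^2/2\}$ we obtain

$$
2(V(s)-V(0))=s^2-2ac(1-\cos s)+\big(bs+c(1-\cos s)\big)^2\ge\big(1-ac+(b-c)^2\big)s^2=0 .
$$

Thus $j_*=j(0)$. Moreover, $V'(0)=0$ and $V''(0)=2bc-c^2$.

Let $w$ be an eigenfunction for $\mu_1$ with $\|w\|=1$. The function $\varepsilon\sin(\pi t/T)w(x)$ is the state of a bounded control $u_\varepsilon$, and (5.1) gives

$$
J(u_\varepsilon)-j_*=\frac{\varepsilon^2T}4\Big(\frac{\pi^2}{T^2}+2bc-c^2-\mu_1(2b-\mu_1)\Big)+O(|\varepsilon|^3).
$$

If $T$ is large, this is negative for all small $\varepsilon\ne0$. $\square$

**Remark 5.1** Consider the Schlögl nonlinearity $f(y)=y^3-y$ on $\Omega=(0,1)^n$, with $\kappa>0$. Here $f'\ge-1>-\pi^2/2$, so the unconstrained optimal controls are homogeneous for every homogeneous target. By Corollary 3.1, every pair of finite bounds destroys this property for suitable targets. The case of exactly one finite bound is not covered by our results.

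## 6 Space-Dependent Local Minimizers in the Example of Casas and Tröltzsch

Problem (E) of [3, Sect. 5] is (P) on a domain with $|\Omega|=1$, with the data

$$
f(y)=y^3-y,\quad T=4,\quad\alpha=0,\quad\beta=10,\quad\gamma=0,\quad y_0=0,\quad\kappa\in[0,0.3],
$$

and with $y_Q=1$ on $[0,3.3]$ and $y_Q=-1$ on $(3.3,4]$. We use two facts proved in [3, Sects. 5.2 and 5.3]. First, the control $0$ has the state $0$, a nonnegative adjoint state $\bar\varphi$, and the value $J(0)=2$. Second, some homogeneous control has a value of at most $1.6899+\kappa<2$. With our normalization of $J$, both facts hold on domains of any volume.

**Theorem 6.1** *Let $n\in\{2,3\}$, $\kappa\in[0,0.3]$, and $N\ge2$. There is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$ with $|\Omega|=1$ on which (E) has at least $2^N-2$ different $L^1(Q)$-local minimizers that depend on $x$.*

**Proof** Let $\omega_1,\dots,\omega_N$ be open axis-parallel cubes of volume $1/N$, centered on the $x_1$-axis, with disjoint closures. Let $J_i$ be the functional of (E) on $\omega_i$, and put $\ell_i(u)=\int_0^T\int_{\omega_i}u\,dx\,dt$. By (2.4),

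$$
J_i(u)-J_i(0)\ge\int_0^T\Big\langle y_u^2\Big(\frac12-\bar\varphi y_u\Big)\Big\rangle dt .
$$

Since $0\le u\le10$, Theorem 2.1 shows that $y_u\to0$ uniformly as $\ell_i(u)\to0$. Hence there is $\eta>0$ such that $J_i(u)>2$ whenever $0<\ell_i(u)\le\eta$. As $\min J_i<2$, every global minimizer $u$ of $J_i$ satisfies $\ell_i(u)>\eta$.

Let $\Omega_\varepsilon$ be the union of the cubes with the bar of cross-section $(-\varepsilon,\varepsilon)^{n-1}$ that joins the two outermost centers. For small $\varepsilon$, this is a connected Lipschitz domain. Problem (E) on the dilation of $\Omega_\varepsilon$ to volume one is equivalent to the same problem on $\Omega_\varepsilon$ with the diffusion coefficient $|\Omega_\varepsilon|^{2/n}$, which tends to $1$. We work with the latter problem and denote its functional by $J^\varepsilon$.

For $S\subset\{1,\dots,N\}$, let $u_\varepsilon^S$ minimize $J^\varepsilon$ over the admissible controls with $\ell_i(u)\le\eta$ for all $i\in S$. It exists by the direct method. We claim that, for all small $\varepsilon$,

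$$
\ell_i(u_\varepsilon^S)<\eta\ \text{ for }i\in S,\qquad\ell_i(u_\varepsilon^S)>\eta\ \text{ for }i\notin S.\tag{6.1}
$$

We first identify the limit of the states. Suppose that, along a sequence $\varepsilon\to0$, admissible controls $u_\varepsilon$ converge weakly\* to $u$ on each $\omega_i\times(0,T)$. Their states $y_\varepsilon$ take values in $I$, and $\int_0^T\int_{\Omega_\varepsilon}|\nabla y_\varepsilon|^2dx\,dt$ is bounded. Also, $\partial_ty_\varepsilon$ is bounded in $L^2(0,T;H^{-1}(\omega_i))$. By the Aubin–Lions lemma, the states are relatively compact in $L^2(\omega_i\times(0,T))$.

Every smooth test function on $\overline{\omega_i}\times[0,T]$ has a smooth extension that vanishes on the other cubes. In the weak formulation, the integrals over the connecting channels tend to zero by the Cauchy–Schwarz inequality. Hence $y_\varepsilon$ converges in $L^2(\omega_i\times(0,T))$ to the Neumann state of $u$ on $\omega_i$. It follows that

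$$
\liminf J^\varepsilon(u_\varepsilon)\ge\frac1N\sum_{i=1}^NJ_i(u).
$$

If the restrictions of $u_\varepsilon$ to the cubes do not depend on $\varepsilon$, then $J^\varepsilon(u_\varepsilon)$ converges to the right-hand side.

Now compare $u_\varepsilon^S$ with the control that equals a global minimizer of $J_i$ on $\omega_i$ for $i\notin S$ and vanishes elsewhere. Every weak\* limit point $u$ of $u_\varepsilon^S$ satisfies $\ell_i(u)\le\eta$ for $i\in S$, and

$$
\sum_{i=1}^NJ_i(u)\le\sum_{i\in S}J_i(0)+\sum_{i\notin S}\min J_i .
$$

Each term on the left is at least as large as the corresponding term on the right. Thus $u=0$ on $\omega_i$ for $i\in S$, and $u$ minimizes $J_i$ for $i\notin S$. This proves (6.1).

Fix $\varepsilon$ such that (6.1) holds for every $S$. The additional constraints are then inactive, so each $u_\varepsilon^S$ is an $L^1(Q)$-local minimizer. By (6.1), different sets $S$ give different controls. A homogeneous control has $\ell_1=\dots=\ell_N$. Hence $u_\varepsilon^S$ depends on $x$ whenever $S$ is a nonempty proper subset of $\{1,\dots,N\}$. $\square$

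**Remark 6.1** Some condition on the domain is necessary for this conclusion. If the normalization $|\Omega|=1$ is dropped, Theorem 4.1 shows that all local minimizers for the data of (E) are homogeneous on every sufficiently small dilation of a given domain, for all $\kappa\ge0$. The constants of that theorem are not explicit, and we do not decide the case $\Omega=(0,1)^n$.
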